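# MAXIMA OF COMPACT FAMILIES OF SMOOTH PSEUDOCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Preface

Many nondifferentiable objectives are worst cases of smooth ones. If each of the smooth functions is pseudoconvex, then every stationary point of the worst case is a global minimizer, although convexity may be absent. This paper determines which objectives can be produced in this way.

## ABSTRACT

By results of Mifflin, the maximum of a compact family of continuously differentiable pseudoconvex functions is semismooth and semiconvex. We characterize the functions on an open convex subset of $\mathbb R^n$ that have such a representation near every compact subset. They are the semiconvex functions having, on each convex body in the domain, a compact family of supports $F(x)+p(y)\langle\nu,y-x\rangle$ that touches at every point. Here $p$ is continuous, and is either zero or positive with affine reciprocal on the flat part of the level set through $x$. For a semiconvex function that is constant on no segment, the criterion reduces to Spingarn's inequality with the error measured only along the gradient.

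Two examples in the plane show that a semiconvex maximum of quadratics need not have such a representation. On the other hand, a semiconvex function always has one, and hence is semismooth, if none of its generalized gradients contains two distinct points of a line through the origin.

## 1. INTRODUCTION

This paper is concerned with functions on an open convex subset of $\mathbb R^n$ that can be written as

$$F(x)=\max\,[f(x,u):u\in U],\tag{1.1}$$

where $U$ is compact, $f$ and $\nabla_xf$ are continuous, and each $f(\cdot,u)$ is "pseudoconvex" (Mangasarian [11]). Mifflin [12, Theorems 2 and 3] showed that such an $F$ is "semismooth" and "semiconvex". He observed that maximization preserves semiconvexity but leads out of the pseudoconvex class. We ask how much of the semiconvex class is generated by this operation.

Without pseudoconvexity the question was settled by Spingarn [16]; see also [6]. The local maxima of compact $C^1$ families, called "lower-$C^1$" functions, are the locally Lipschitz functions for which

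$$F(y)\ge F(x)+\langle g,y-x\rangle-o(|y-x|)\quad\text{for }g\in\partial F(x),\tag{1.2}$$

locally uniformly in $x$. Rockafellar [15] treated $C^2$ families. Daniilidis, Hadjisavvas and Martínez-Legaz [7] described the suprema of differentiable quasiaffine functions, where neither compactness nor attainment is required. Pseudolinear and pseudoconvex functions have also been characterized by means of a positive factor multiplying the linearization (Chew and Choo [3], Ivanov [10]). Our supports have this last form, with further conditions on the factor. We know of no earlier characterization of (1.1).

One might expect (1.1) to hold locally whenever $F$ is semiconvex and lower-$C^1$. In section 2 we give two functions on the plane for which this turns out to be false. One is piecewise rational, and the other has strictly convex sublevel sets.

In sections 3 and 4 we prove the main result, Theorem 2. A function has the form (1.1) near every compact set if and only if it is semiconvex and has compact families of "supports" on convex bodies. No smoothness of $F$ is assumed, and minimizers are not excluded.

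That criterion involves auxiliary functions. In section 5 we eliminate them under an additional hypothesis, which holds in particular if $F$ is constant on no segment. A semiconvex function then has the form (1.1) exactly when (1.2) holds at points with nonzero gradient $g$, with $|y-x|$ in the error replaced by the length of the projection of $y-x$ on $g$. We also show that, for a semiconvex function, the representation can fail only if some $\partial F(x)$ contains two distinct proportional vectors. If the function is also semialgebraic, failure is confined to finitely many level sets.

## 2. DEFINITIONS AND EXAMPLES

Throughout, $\Omega\subset\mathbb R^n$ is open and convex and $F:\Omega\to\mathbb R$ is locally Lipschitz. We write $\partial F$ for the generalized gradient of Clarke [4], $F'(x;d)$ for the directional derivative, and $a^+$ for $\max(a,0)$. A *body* is a compact convex set with nonempty interior. Every compact subset of $\Omega$ lies in the interior of a body contained in $\Omega$.

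We recall the terms of [12]. The function $F$ is *quasidifferentiable* if $F'(x;d)$ exists and equals $\max[\langle g,d\rangle:g\in\partial F(x)]$ for all $x$ and $d$. It is *semiconvex* if, in addition, $F'(x;y-x)\ge0$ implies $F(y)\ge F(x)$ for $x,y\in\Omega$. A $C^1$ function is *pseudoconvex* exactly when it is semiconvex. Finally, $F$ is *semismooth* at $x$ if $\langle g_k,d\rangle\to F'(x;d)$ whenever $x_k\to x$, $x_k\ne x$, $(x_k-x)/|x_k-x|\to d$ and $g_k\in\partial F(x_k)$.

From [4] and [12, Propositions 1, 3, 4 and Theorems 1, 2, 3, 5, 8] we take the following facts.

**Proposition 1.**

(a) $\partial F$ has nonempty compact convex values and closed graph, and is locally bounded. $F$ is differentiable almost everywhere, and $\nabla F(x)\in\partial F(x)$ where the gradient exists.

(b) Let $E(x)$ be the maximum (minimum) of $f(x,u)$ over a compact metric space, where $f$ and $\nabla_xf$ are continuous. Then $E$ is semismooth, $\partial E(x)$ is the convex hull of the gradients $\nabla_xf(x,u)$ with $f(x,u)=E(x)$, and $E'(x;d)$ is the largest (smallest) inner product of these gradients with $d$. A maximum of this kind is semiconvex if every $f(\cdot,u)$ is pseudoconvex.

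(c) The sum of a convex function and a $C^1$ function is quasidifferentiable and semismooth.

(d) A semiconvex function is quasiconvex, i.e. it has convex sublevel sets. Moreover, for $g\in\partial F(x)$ and $y\in\Omega$,

$$\langle g,y-x\rangle\ge0\Rightarrow F(y)\ge F(x),\qquad \langle g,y-x\rangle>0\Rightarrow F(y)>F(x).\tag{2.1}$$

**Definition 1.** $F$ is *max-pseudoconvex* on $\Omega$ if for every body $K\subset\Omega$ there are an open convex set $B$ with $K\subset B\subset\Omega$, a compact metric space $U$ and a function $f:B\times U\to\mathbb R$ such that

(a) $f$ and $\nabla_xf$ are continuous,

(b) each $f(\cdot,u)$ is pseudoconvex on $B$, and

(c) (1.1) holds on $B$.

By Proposition 1(b), such a function is semismooth and semiconvex.

**Definition 2.** Let $F$ be semiconvex and let $K\subset\Omega$ be a body. Consider a triple $(x,\nu,p)$ with $x\in K$, $|\nu|=1$ and $p\in C(K)$. Its *base point* is $x$, and its *face* is

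$$\Phi=\{y\in K:\langle\nu,y-x\rangle=0,\ F(y)=F(x)\}.$$

The triple is a *support* of $F$ on $K$ if

(a) $F(y)\ge F(x)+p(y)\langle\nu,y-x\rangle$ for all $y\in K$, and

(b) either $p\equiv0$, or $p>0$ on $K$ and $1/p$ is affine on $\Phi$.

By (a), $\Phi$ is the intersection of a hyperplane with a sublevel set in $K$, so it is convex. Triples carry the topology of $\mathbb R^n\times\mathbb R^n\times C(K)$. If $F$ is differentiable at a point $y\in\Phi\cap\operatorname{int}K$, then (a) gives

$$\nabla F(y)=p(y)\nu.\tag{2.2}$$

The next lemma will be applied to both of our examples.

**Lemma 1.** *Let $n=2$ and let $F$ be quasiconvex. Suppose that $F+C|x|^2$ is convex for some $C$ and that $F$ increases in $x_2$ at rate at least $1$. Then $F$ is semismooth and semiconvex, and on each body it is the maximum of a compact family of quadratics.*

*Proof:* Proposition 1(c) gives semismoothness and quasidifferentiability. The quadratics are $F(x)+\langle g,y-x\rangle-C|y-x|^2$, with $x$ in the body and $g\in\partial F(x)$.

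Suppose $F(x+d)<F(x)$, and let $e=(0,1)$. Then $F(x+d+\varepsilon e)<F(x)$ for small $\varepsilon>0$. Quasiconvexity gives $F'(x;d+\varepsilon e)\le0$, and so $F'(x;d)\le-\varepsilon<0$. □

The first example is defined on $(-1/2,1/2)^2$ by

$$F_1(x)=\begin{cases}x_2/(1-x_1)&\text{if }x_1>0\text{ and }x_2>0,\\ x_2&\text{otherwise.}\end{cases}$$

Its level set for the value $r$ is the graph

$$x_2=h(x_1,r),\qquad h(w,r)=r-w^+r^+.\tag{2.3}$$

(The product $w^+r^+$ is a familiar separately convex function; compare Šverák [17].) Since $h$ is concave in $w$ and increasing in $r$, $F_1$ is quasiconvex.

Also, $F_1=x_2+\xi\eta$, where $\xi=x_1^+/(1-x_1^+)$ and $\eta=x_2^+$ are convex and nonnegative. In the identity $2\xi\eta=(\xi+\eta)^2-\xi^2-\eta^2$, the first square is convex and the other two have Lipschitz gradients. Thus Lemma 1 applies.

For the second example, put

$$w(x)=x_2+x_1^2,\qquad G=2w+|w|,\qquad Q(x)=10^{-3}+2x_2+x_1^2+4x_1x_2+x_2^2.$$

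The function $G=\max(w,3w)$ is convex. On $S=[-1/20,1/20]^2$ we have $4x_1x_2+x_2^2\le|x_2|/4$ and $|w|\ge(|x_2|-x_1^2)/2$, so

$$Q-G\le10^{-3}-x_1^2/2-|x_2|/4.$$

Hence $Q<G$ on the boundary of $S$, whereas $Q(0)>G(0)$.

For $k\ge1$ define

$$T_kx=\big(2^{-k}(1+x_1),\ 4^{-k}(x_2-2x_1-1)\big),\qquad Q_k=4^{-k}Q\circ T_k^{-1}.$$

Then $G\circ T_k=4^{-k}G$. The parallelograms $T_kS$ have disjoint projections on the first axis and shrink to the origin. Let

$$F_2=\max(G,Q_k)\ \text{ on }T_kS,\qquad F_2=G\ \text{ elsewhere in }\mathbb R^2.$$

We check the hypotheses of Lemma 1. Since $Q+3x_1^2$ is convex, so is $Q_k+3x_1^2$. If only finitely many of the modifications are made, the resulting function plus $3x_1^2$ is locally convex, hence convex. In the limit, $F_2+3x_1^2$ is convex. On $S$ we have $\partial Q/\partial x_2\ge1.7$ and $|\partial Q/\partial x_1|\le0.3$, so $F_2$ increases in $x_2$ at rate at least $1$.

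If $x\in S$, $d\ne0$ and $\langle\nabla Q(x),d\rangle=0$, then $|d_2|<|d_1|/5$, and therefore $d_1^2+4d_1d_2+d_2^2>0$. So $Q$ has no local maximum along any line in the interior of $S$. Neither has $G$ along any line. At every point, $G$ or some $Q_k$ is a local minorant of $F_2$ that agrees with it there. Consequently $F_2$ has no local maximum along any line. It is therefore quasiconvex and constant on no segment, and Lemma 1 applies.

We shall see that neither $F_1$ nor $F_2$ is max-pseudoconvex on any neighborhood of the origin.

## 3. SUPPORTS OF MAX-PSEUDOCONVEX FUNCTIONS

In this section we show that a max-pseudoconvex function has compact families of supports. The first lemma explains the affine reciprocal in Definition 2. For the related structure of gradients of smooth pseudolinear functions, see Rapcsák [13].

**Lemma 2.** *Let $F$ be semiconvex and $|\nu|=1$.*

*(a) If the line $\mathbb R\nu$ meets $\partial F(y)$ in exactly one point $c(y)\nu$, then*

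$$\inf\,[F'(y;d):\langle\nu,d\rangle=a]=a\,c(y)\quad\text{for all }a\in\mathbb R.\tag{3.1}$$

*(b) If this hypothesis holds with $c(y)>0$ at every point of a convex set $\Phi$ on which $F$ is constant, then $1/c$ is affine on $\Phi$.*

*Proof:* By the minimax theorem [14, Corollary 37.3.2], the left side of (3.1) equals

$$\max_{g\in\partial F(y)}\ \inf_{z\perp\nu}\ \langle g,a\nu+z\rangle.$$

The inner infimum is $-\infty$ unless $g\in\mathbb R\nu$. This proves (a).

For (b), let $y_0,y_1\in\Phi$, $\lambda\in[0,1]$, $\sigma=\pm1$ and $\varepsilon>0$. By (a) there are $d_0,d_1$ with

$$\langle\nu,d_i\rangle=\sigma/c(y_i)-\varepsilon\quad\text{and}\quad F'(y_i;d_i)<\sigma.$$

Put $y=(1-\lambda)y_0+\lambda y_1$ and $d=(1-\lambda)d_0+\lambda d_1$. For small $\tau>0$ we have $F(y_i+\tau d_i)\le F(y)+\sigma\tau$, so quasiconvexity gives $F(y+\tau d)\le F(y)+\sigma\tau$. Thus $c(y)\langle\nu,d\rangle\le F'(y;d)\le\sigma$. Letting $\varepsilon\downarrow0$, we obtain

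$$\sigma\left[\frac{1-\lambda}{c(y_0)}+\frac{\lambda}{c(y_1)}\right]\le\frac{\sigma}{c(y)}.$$

The two choices of $\sigma$ give equality. □

The second lemma shows that the factor $p$ need only be specified on the faces. Let $F$ be semiconvex, $K\subset\Omega$ a body and $\Pi$ a compact metric space. Suppose that $x(\pi)\in K$, unit vectors $\nu(\pi)$ and numbers $\gamma(\pi)\ge0$ depend continuously on $\pi\in\Pi$, with

$$\gamma(\pi)\nu(\pi)\in\partial F(x(\pi)).$$

On $\Pi\times K$ define

$$s=\langle\nu(\pi),y-x(\pi)\rangle,\qquad t=F(y)-F(x(\pi)),\qquad\Sigma=\{s=t=0\}.\tag{3.2}$$

The section of $\Sigma$ over $\pi$ will be called the face of $\pi$.

**Lemma 3.** *Suppose $c:\Sigma\to[0,\infty)$ is continuous and*

*(a) on the face of $\pi$, $c$ vanishes if $\gamma(\pi)=0$, and is positive with affine reciprocal if $\gamma(\pi)>0$;*

*(b) for every $\zeta\in\Sigma$ and $\varepsilon>0$, the inequality $t\ge c(\zeta)s-\varepsilon|s|$ holds near $\zeta$ in $\Pi\times K$.*

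*Then there is a compact set of supports on $K$ whose set of base points is $x(\Pi)$.*

*Proof:* Let $Z=\{(\pi,y):\gamma(\pi)=0\}$, a closed set. By (2.1), $t\ge0$ wherever $s\ge0$, and $t\ge0$ on $Z$. Outside $Z$, $s>0$ implies $t>0$. Define

$$\alpha=\begin{cases}c&\text{on }\Sigma,\\ (t/s)^+&\text{where }s<0,\\ 0&\text{elsewhere,}\end{cases}\qquad\beta=\begin{cases}\alpha&\text{on }\Sigma\cup Z,\\ t/s&\text{where }s>0\text{, outside }Z,\\ +\infty&\text{elsewhere.}\end{cases}$$

Then $0\le\alpha\le\beta$, and $\beta$ vanishes exactly on $Z$.

We claim that $\alpha$ is upper semicontinuous and $\beta$ is lower semicontinuous. For $\beta$ this is trivial on $Z$. The remaining assertions are clear where $s\ne0$. Near a point where $s=0<t$, we have $\alpha=0$, and $\beta\to+\infty$ if the point is outside $Z$. At points of $\Sigma$ the claim follows from (b) and the continuity of $c$.

In particular $\alpha$ is bounded, and we replace $\beta$ by $\min(\beta,1+\max\alpha)$. Hahn's theorem [9] states that on a metric space a continuous function can be inserted between an upper semicontinuous function and a lower semicontinuous majorant. So there is a continuous $p_1$ with $\alpha\le p_1\le\beta$. The function

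$$p_2(\zeta)=\min_{\zeta'}\,[\beta(\zeta')+\operatorname{dist}(\zeta,\zeta')]$$

is continuous, at most $\beta$, and positive outside $Z$.

Let $p=\max(p_1,p_2)$. Since $\alpha\le p\le\beta$, we have $t\ge ps$ everywhere, $p=c$ on $\Sigma$ and $p=0$ on $Z$. Also $p>0$ outside $Z$. Thus $(x(\pi),\nu(\pi),p(\pi,\cdot))$ is a support, and it depends continuously on $\pi$. □

**Theorem 1.** *If $F$ is max-pseudoconvex on $\Omega$, then for every body $K\subset\Omega$ there is a compact set of supports on $K$ whose base points exhaust $K$.*

*Proof:* Take $B,U,f$ as in Definition 1. Let $\Pi$ consist of the triples $(x,u,\nu)$ with $x\in K$, $u\in U$, $|\nu|=1$ and

$$f(x,u)=F(x),\qquad\nabla_xf(x,u)=\gamma\nu,\quad\text{where }\gamma=|\nabla_xf(x,u)|.$$

Then $\Pi$ is compact, $x(\Pi)=K$, and $\gamma\nu\in\partial F(x)$ by Proposition 1(b). Pseudoconvexity gives

$$f(y,u)\ge f(x,u)\quad\text{if }y\in B\text{ and }\langle\nu,y-x\rangle\ge0.\tag{3.3}$$

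Let $y$ lie in the face of $(x,u,\nu)$. Then $f(y,u)\le F(y)=f(x,u)$. Hence $f(y,u)=f(x,u)$, and $y$ minimizes $f(\cdot,u)$ over the set in (3.3). It follows that $\nabla_xf(y,u)=c\nu$ with $c\ge0$, and $c$ is continuous on $\Sigma$.

The stationary points of $f(\cdot,u)$ are its minimizers, so $c=0$ if and only if $\gamma=0$. Lemma 2(b), applied to $f(\cdot,u)$, now gives condition (a) of Lemma 3.

As a point of $\Pi\times K$ approaches $\zeta\in\Sigma$, we have $s\to0$. By (3.3) and the mean value theorem,

$$t\ge f(y,u)-f(x,u)\ge f(y,u)-f(y-s\nu,u)=(c(\zeta)+o(1))\,s.$$

This is condition (b), and Lemma 3 completes the proof. □

We can now dispose of the first example. Suppose $F_1$ were max-pseudoconvex on a neighborhood of $K=[-\rho,\rho]^2$. For large $k$ choose supports $(x^k,\nu^k,p_k)$ from the compact set of Theorem 1, with $x^k=(\rho/2,1/k)$. By (2.2), $\nu^k$ is normal to the level set of $F_1$ through $x^k$. This level set is straight in the positive quadrant, so the face contains the points

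$$\big(w,\ F_1(x^k)(1-w)\big),\qquad0<w<\rho.$$

At these points $p_k=|\nabla F_1|$, which tends to $1/(1-w)$.

A subsequence therefore converges to a support with base point $(\rho/2,0)$, with $\nu=(0,1)$, and with $p(w,0)=1/(1-w)$ for $0<w<\rho$. Its face is $[-\rho,\rho]\times\{0\}$. For $-\rho<w<0$, (2.2) gives $p(w,0)=1$. Thus $1/p$ is not affine on the face, which is a contradiction.

## 4. CONSTRUCTION OF THE PSEUDOCONVEX FAMILY

In this section we prove the converse of Theorem 1. Each support is replaced by a smooth pseudoconvex minorant, which is defined implicitly by a regularized convex envelope. Convex envelopes are a standard source of smooth convex functions; see, for example, Azagra and Mudarra [1]. Here the envelope must also be smooth with respect to the level, and this is where the affine reciprocal is used.

**Lemma 4.** *Let $F$ be semiconvex and let $K\subset\Omega$ be a body of diameter $D$. Let $m>0$, and let $T$ be a compact set of supports $\theta=(x,\nu,p)$ on $K$, all satisfying $0<p\le1/m$. Then there are pseudoconvex functions $\varphi_\theta$ on $\mathbb R^n$, with $\varphi_\theta(y)$ and $\nabla\varphi_\theta(y)$ continuous in $(y,\theta)$, such that*

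$$\varphi_\theta(x)=F(x),\qquad\varphi_\theta\le F\ \text{ on }K,\qquad|\nabla\varphi_\theta|\le2(1+2D)/m\ \text{ on }K.$$

*Proof:* We suppress the dependence on $\theta$. For $y\in K$ put

$$s(y)=\langle\nu,y-x\rangle,\qquad t(y)=F(y)-F(x),\qquad q=1/p,\qquad e=qt-s.$$

Then $e\ge0$. By compactness, there is an $M$ with $m\le q\le M$ for all $\theta\in T$.

We first construct a convex function whose only flat part is the face. Let $L_r=\{y\in K:F(y)\le r\}$ and

$$A(y)=\sup\,[(r-F(x))^+\operatorname{dist}(y,L_r):r\in F(K)].$$

This function is convex in $y$ and continuous in $(y,\theta)$. It satisfies $0\le A\le Dt^+$, and it is positive where $t>0$. So $N=A+|s|$ is convex and vanishes exactly on the face $\Phi$. For a constant $\varepsilon>0$, define

$$a=\varepsilon N^2/W,\qquad W(y)=1+D^2-|y-x|^2.$$

Let $\mathcal P$ be the weak* compact set of probability measures on $K$, and let $\bar\mu$ denote the barycenter of $\mu\in\mathcal P$. If $\mu$ is neither a point mass nor carried by $\Phi$, then $\int W\,d\mu<W(\bar\mu)$ and $\int N\,d\mu>0$. By the inequalities of Cauchy–Schwarz and Jensen,

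$$\int a\,d\mu\ge\varepsilon\,\frac{(\int N\,d\mu)^2}{\int W\,d\mu}>a(\bar\mu).\tag{4.1}$$

Next let $b(\tau)=(m/2)(\sqrt{1+\tau^2}-1)$, so that $|b'|\le m/2$. Since $W\ge1$ and $|s|\le M|t|+e$, we have

$$a\le2\varepsilon(D+M)^2t^2+2\varepsilon e^2.$$

The functions $t$ and $e$ are bounded on $K\times T$. We may therefore fix $\varepsilon$, independently of $\theta$, so that

$$a\le e+b(t)\quad\text{on }K.\tag{4.2}$$

For $(y,\tau)\in\mathbb R^n\times\mathbb R$ define

$$H(y,\tau)=\min_{\mu\in\mathcal P}\left[\int(a-\tau q)\,d\mu+|y-\bar\mu|^2\right].\tag{4.3}$$

The bracket is jointly convex in $(y,\mu)$ and affine in $\tau$. Hence $H$ is convex in $y$ and concave in $\tau$. Since $a\ge0=a(x)$, and since point masses are admissible,

$$H(x,0)=0,\qquad H(y,\tau)\le a(y)-\tau q(y)\quad\text{for }y\in K.\tag{4.4}$$

The bracket is continuous in $(\mu,y,\tau,\theta)$. So $H$ is continuous, and the set of minimizers has closed graph as a function of $(y,\tau,\theta)$.

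By strict convexity of the squared norm, all minimizers for a given $(y,\tau,\theta)$ have the same barycenter. Proposition 1(b) then shows that $\nabla_yH=2(y-\bar\mu)$ exists, and it is continuous in $(y,\tau,\theta)$. The same proposition shows that each one-sided derivative of $H$ in $\tau$ has the form $-\int q\,d\mu$ for some minimizer $\mu$.

Now let $\tau=0$. Comparing a minimizer $\mu$ with the point mass at $\bar\mu$ gives $\int a\,d\mu\le a(\bar\mu)$. By (4.1), $\mu$ is a point mass or is carried by $\Phi$. Since $q$ is affine on $\Phi$, in either case

$$\int q\,d\mu=q(\bar\mu),$$

and this number is the same for all minimizers. Thus $H$ is differentiable in $\tau$ at $\tau=0$. By the closed graph property, its right derivative $H_\tau^+$ is continuous, as a function of $(y,\tau,\theta)$, at every point with $\tau=0$.

To obtain differentiability at the other values of $\tau$, we average:

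$$\bar H(y,\tau)=\tfrac12\int_0^2H(y,r\tau)\,dr.$$

Then $\bar H$ is convex in $y$, and $\nabla_y\bar H$ is continuous in $(y,\tau,\theta)$. Concavity in $\tau$ gives $\bar H\le H$, with equality at $\tau=0$. Moreover,

$$\frac{\partial\bar H}{\partial\tau}(y,\tau)=\int_0^2\frac r2\,H_\tau^+(y,r\tau)\,dr\le-m.\tag{4.5}$$

This formula shows that the derivative is continuous in $(y,\tau,\theta)$ at points with $\tau=0$. For $\tau\ne0$ the derivative equals $[H(y,2\tau)-\bar H(y,\tau)]/\tau$, so it is continuous there as well.

Finally, put

$$\Psi(y,\tau)=\langle\nu,y-x\rangle+\bar H(y,\tau)-b(\tau).$$

By (4.5), $\partial\Psi/\partial\tau\le-m/2$. So the equation $\Psi(y,\tau)=0$ has a unique solution $\tau=\psi(y)$, which is continuous in $(y,\theta)$. By the implicit function theorem,

$$\nabla\psi(y)=\frac{\nabla_y\Psi(y,\psi(y))}{|\partial\Psi/\partial\tau\,(y,\psi(y))|}.$$

This gradient is continuous in $(y,\theta)$, and on $K$ its norm is at most $2(1+2D)/m$.

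If $\langle\nabla\psi(y),y'-y\rangle\ge0$, then convexity of $\Psi(\cdot,\psi(y))$ gives $\Psi(y',\psi(y))\ge0$, and hence $\psi(y')\ge\psi(y)$. So $\psi$ is pseudoconvex.

By (4.4), $\psi(x)=0$. For $y\in K$, (4.4) and (4.2) give

$$\Psi(y,t(y))\le s+a-tq-b(t)=a-e-b(t)\le0,$$

so $\psi(y)\le t(y)$. The function $\varphi_\theta=F(x)+\psi$ has all the required properties. □

**Theorem 2.** *$F$ is max-pseudoconvex on $\Omega$ if and only if it is semiconvex and, for every body $K\subset\Omega$, there is a compact set of supports on $K$ whose base points exhaust $K$.*

*Proof:* Necessity follows from Proposition 1(b) and Theorem 1. For sufficiency, it is enough to produce a representation on the interior of an arbitrary body $K\subset\Omega$. Let $\mathcal S$ be the given set of supports on $K$, and for each integer $j$ let

$$\mathcal S_j=\{(x,\nu,p)\in\mathcal S:2^{-j-1}\le\max p\le2^{-j}\}.$$

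These sets are compact, and they are empty for all sufficiently negative $j$. Apply Lemma 4 to each nonempty $\mathcal S_j$ with $m=2^j$. Let $U$ consist of all the resulting functions, restricted to $K$, together with the constant $\min_KF$. Give $U$ the metric of uniform convergence of values and gradients.

We show that $U$ is compact. The functions arising from one $\mathcal S_j$ form a compact set. So consider functions $\varphi_k$ arising from supports $(x_k,\nu_k,p_k)\in\mathcal S_{j_k}$, where $j_k\to\infty$. A subsequence of these supports converges to a support $(x,\nu,0)$, and then $x$ minimizes $F$ on $K$. On this subsequence $\varphi_k(x_k)=F(x_k)\to\min_KF$, and $\nabla\varphi_k\to0$ uniformly on $K$. Hence $\varphi_k$ converges to the constant member of $U$.

Every member of $U$ is a pseudoconvex minorant of $F$ on $K$. Every $x\in K$ is the base point of a support in $\mathcal S$. If its factor is positive, the function given by Lemma 4 agrees with $F$ at $x$. If its factor is zero, the constant does. Thus $f(y,u)=u(y)$ gives the desired representation. □

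## 5. A GRADIENT INEQUALITY AND RADIAL KINKS

In this section we give tests that involve only $F$ and $\partial F$.

**Definition 3.** $F$ satisfies the *gradient inequality* if for every compact $K\subset\Omega$ and every $\varepsilon>0$ there is a $\delta>0$ such that

$$F(y)\ge F(x)+\langle g,y-x\rangle-\varepsilon\,\frac{|\langle g,y-x\rangle|}{|g|}\tag{5.1}$$

whenever $x\in K$, $g=\nabla F(x)$ exists and is nonzero, $y\in\Omega$ and $|y-x|<\delta$.

**Definition 4.** A point $y$ is a *radial kink* of $F$ if some line through the origin contains two distinct points of $\partial F(y)$.

We need a mean value result, in the spirit of Clarke and Ledyaev [5], which controls the direction of the generalized gradient that it produces.

**Lemma 5.** *Let $F$ be semiconvex, $\lambda\in\mathbb R$ and $\sigma=\pm1$. Let $x_k\in\Omega$, let $y_k\to y\in\Omega$, and let $\nu_k\to\nu$ be unit vectors. Put $s_k=\langle\nu_k,y_k-x_k\rangle$, and suppose that $s_k\to0$, $\sigma s_k>0$,*

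$$F(y_k)-F(x_k)\le\lambda s_k,$$

*and $F\ge F(x_k)$ on the intersection of $\Omega$ with the hyperplane through $x_k$ normal to $\nu_k$. Then, on a subsequence, there are $w_k\to y$ and $g_k\in\partial F(w_k)$ such that*

$$\sigma\langle\nu_k,w_k-x_k\rangle>0,\qquad g_k\to c\nu\in\partial F(y),\qquad\sigma c\le\sigma\lambda.$$

*Proof:* Let $F$ have Lipschitz constant $L$ on a ball of radius $2\rho$ about $y$, and take $k$ large. Put $y_k'=y_k-s_k\nu_k$ and $\eta_k=|s_k|^{1/2}$. For $r$ between $0$ and $s_k$ define

$$v(r)=\min\,[F(y_k'+r\nu_k+z)+\eta_k|z|:z\perp\nu_k,\ |z|\le\rho].$$

The function $v$ is $L$-Lipschitz, $v(0)\ge F(x_k)$ and $v(s_k)\le F(y_k)$. So there is an $r$ strictly between $0$ and $s_k$ at which $v$ is differentiable and $s_kv'(r)\le\lambda s_k$.

Let $z$ attain the minimum for this $r$, and put $w_k=y_k'+r\nu_k+z$. We have

$$F(w_k)\ge F(x_k)-L|s_k|,\qquad v(r)\le F(x_k)+(L+|\lambda|)|s_k|.$$

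Hence $|z|\le(2L+|\lambda|)\eta_k$. Thus $w_k\to y$, and $|z|<\rho$ for large $k$.

For any $d$ and small $\tau>0$, the definition of $v$ now gives

$$F(w_k+\tau d)+\eta_k|z|+\tau\eta_k|d|\ge v(r+\tau\langle\nu_k,d\rangle).$$

Both sides agree at $\tau=0$, so $F'(w_k;d)+\eta_k|d|\ge v'(r)\langle\nu_k,d\rangle$ for all $d$. By separation, some $g_k\in\partial F(w_k)$ lies within $\eta_k$ of $v'(r)\nu_k$. It remains to pass to a subsequence on which the bounded numbers $v'(r)$ converge. □

**Theorem 3.** *(a) Every max-pseudoconvex function satisfies the gradient inequality.*

*(b) Let $F$ be semiconvex. Suppose that $n=1$, or that no radial kink lies on a nondegenerate closed segment in $\Omega$ on which $F$ is constant. Then $F$ is max-pseudoconvex if and only if it satisfies the gradient inequality.*

*Proof:* For (a), enclose the given compact set in the interior of a body, and take the supports provided by Theorem 1. Their factors $p$ are equicontinuous. If $g=\nabla F(x)\ne0$, then (2.2) gives $\nu=g/|g|$ and $p(x)=|g|$ for a support based at $x$. So (5.1) follows from Definition 2(a) as soon as $|p(y)-p(x)|\le\varepsilon$.

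For (b), assume the gradient inequality and let $K\subset\Omega$ be a body. Let $\Pi$ be the closure of the set of triples $(x,\nu,\gamma)$ with $x\in K$, $|\nu|=1$, $\gamma\ge0$ and $\nabla F(x)=\gamma\nu$. By Proposition 1(a), $\Pi$ is compact, $x(\Pi)=K$ and $\gamma\nu\in\partial F(x)$ on $\Pi$.

We use the notation (3.2), also for $y\in\Omega$. For each $\varepsilon>0$ there is a $\delta>0$ such that

$$t\ge\gamma s-\varepsilon|s|\quad\text{for all }\pi\in\Pi\text{ and }y\in\Omega\text{ with }|y-x|<\delta.\tag{5.2}$$

Indeed, for the triples used to define $\Pi$ this is (5.1) if $\gamma>0$ and (2.1) if $\gamma=0$, and the inequality passes to the closure.

We now define $c$ on $\Sigma$ and verify condition (a) of Lemma 3. If the face of $\pi$ is the single point $x$, as it always is when $n=1$, put $c=\gamma$.

Otherwise, no point of the face is a radial kink. Each point $y$ of the face minimizes $F$ on $\Omega\cap\{s\ge0\}$, so $F'(y;d)\ge0$ whenever $\langle\nu,d\rangle\ge0$. By separation, $c\nu\in\partial F(y)$ for some $c\ge0$. This $c$ is the only real number with that property, and it equals $\gamma$ at $y=x$. It vanishes exactly when $y$ minimizes $F$. Since $F$ is constant on the face, $c$ vanishes at all points of the face or at none. In the latter case $1/c$ is affine by Lemma 2(b).

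It remains to check the continuity of $c$ and condition (b) of Lemma 3 at each $\zeta=(\pi,y)\in\Sigma$.

Suppose first that $y\ne x$. Continuity at $\zeta$ follows from the uniqueness of $c$ and Proposition 1(a). If condition (b) failed, there would be an $\varepsilon>0$ and a sequence tending to $\zeta$ on which $t<c(\zeta)s-\varepsilon|s|$. On this sequence $s\ne0$, and we may assume that $s$ has constant sign $\sigma$. Lemma 5, with $\lambda=c(\zeta)-\sigma\varepsilon$, would give a second point of $\mathbb R\nu$ in $\partial F(y)$. This is impossible.

Suppose next that $y=x$. Then condition (b) follows from (5.2) and the continuity of $\gamma$. For continuity of $c$, let $\pi'=(x',\nu',\gamma')$, and let $y'$ lie in its face with $0<|y'-x'|<\delta$. Applying (5.2) near $y'$, we obtain

$$F'(y';d)\ge\gamma'\langle\nu',d\rangle-\varepsilon|\langle\nu',d\rangle|\quad\text{for all }d.$$

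By (3.1) with $a=\pm1$, this gives $|c(\pi',y')-\gamma'|\le\varepsilon$. The same bound is trivial when $y'=x'$. So $c$ is continuous at $\zeta$.

Lemma 3 and Theorem 2 now show that $F$ is max-pseudoconvex. □

We return to the examples. For $F_2$, fix $\rho>0$ so small that $(\rho,-\rho)$ is interior to $S$ and $Q>G$ there. Let $x^k=T_k(0,0)$, $y^k=T_k(\rho,-\rho)$ and $g_k=\nabla F_2(x^k)$. Then $|g_k|\ge2$, and

$$\langle g_k,y^k-x^k\rangle=-2\rho\,4^{-k},\qquad F_2(y^k)-F_2(x^k)=-(2\rho+2\rho^2)4^{-k}.$$

So (5.1) fails for these points whenever $\varepsilon<2\rho$. Since $x^k,y^k\to0$, the function $F_2$ is not max-pseudoconvex on any neighborhood of the origin.

By contrast, $F_1$ satisfies the gradient inequality, so the additional hypothesis in Theorem 3(b) cannot be omitted. To see this, let $F_1$ be differentiable at $x$. The function $h$ in (2.3) is then differentiable at $(x_1,F_1(x))$, with $h_r\ge1/2$ and $\nabla F_1(x)=(-h_w,1)/h_r$. Put

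$$\Delta=y_1-x_1,\qquad t=F_1(y)-F_1(x),\qquad\ell=\langle\nabla F_1(x),y-x\rangle.$$

Now $h$ is concave in each variable, and its mixed difference over the increments $\Delta$ and $t$ is at most $|\Delta||t|$. Hence

$$y_2-x_2\le h_w\Delta+h_rt+|\Delta||t|,$$

which gives $\ell\le t+2|\Delta||t|$. If $|\Delta|\le1/4$ and $t<\ell$, it follows that $|t|\le2|\ell|$, and so $t\ge\ell-4|\Delta||\ell|$. Since $\nabla F_1$ is bounded, this proves (5.1).

*Remark:* Neither example becomes representable if the $C^1$ functions $f(\cdot,u)$ are only required to be quasiconvex. The gradients of the active functions have second component at least $1$. After shrinking the neighborhood and discarding the functions that are not active on a small closed ball, we would have a compact family of quasiconvex functions without stationary points. Such functions are pseudoconvex, by the last step in the proof of Lemma 1.

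The next result shows that radial kinks are the only obstruction, and that a sharp minimizer at which $F$ is semismooth is harmless.

**Theorem 4.** *Let $F$ be semiconvex on $\Omega$. Then $F$ is max-pseudoconvex, and in particular semismooth, in each of the following cases:*

*(a) $F$ has no radial kink;*

*(b) $F$ has only one radial kink $\bar x$, $F$ is semismooth at $\bar x$, and $0\in\operatorname{int}\partial F(\bar x)$;*

*(c) $n=1$ and $F$ is semismooth.*

*Proof:* In case (b), $\bar x$ is the unique minimizer of $F$ by (2.1), so it lies on no segment on which $F$ is constant. Thus Theorem 3(b) applies in all three cases.

Suppose that the gradient inequality fails. After passing to subsequences, we obtain $\varepsilon>0$, a sign $\sigma$, and points $x_k,y_k\to y\in\Omega$ with

$$\nabla F(x_k)=\gamma_k\nu_k,\qquad\gamma_k>0,\qquad|\nu_k|=1,\qquad\gamma_k\to\gamma,\qquad\nu_k\to\nu,$$

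such that $s_k=\langle\nu_k,y_k-x_k\rangle$ has sign $\sigma$ and $F(y_k)-F(x_k)\le(\gamma-\sigma\varepsilon)s_k$. Lemma 5 provides $w_k$, $g_k$ and $c$ with

$$c\nu\in\partial F(y),\qquad\sigma(c-\gamma)\le-\varepsilon.\tag{5.3}$$

Since also $\gamma\nu\in\partial F(y)$, the point $y$ is a radial kink. This settles case (a).

In case (b) we must have $y=\bar x$. Suppose $g$ is a limit of vectors in $\partial F$ at points different from $\bar x$ that approach $\bar x$ with limiting direction $d$. Semismoothness gives

$$\langle g,d\rangle=F'(\bar x;d)>0.\tag{5.4}$$

So $g\ne0$, and no multiple $\kappa g$ with $\kappa>1$ belongs to $\partial F(\bar x)$. Applied to the points $x_k$, which differ from the minimizer $\bar x$, this yields $\gamma>0$ and $c\le\gamma$. By (5.3), $\sigma=1$ and $c<\gamma$.

Now $\langle\nu_k,w_k-x_k\rangle>0$, while $\langle\nu_k,\bar x-x_k\rangle\le0$ by (2.1). Hence $w_k\ne\bar x$, and any limiting direction $d$ of $w_k-\bar x$ satisfies $\langle\nu,d\rangle\ge0$. Applying (5.4) to $g=c\nu$ gives $c>0$. But then $\gamma\nu\in\partial F(\bar x)$ forces $\gamma\le c$, a contradiction.

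In case (c), write $\partial F(y)=[g^-,g^+]$. By quasidifferentiability and semismoothness, $\partial F(w)$ tends to $g^-$ as $w\uparrow y$ and to $g^+$ as $w\downarrow y$. Therefore

$$\liminf_{k\to\infty}\ (g_k-\nabla F(x_k))\operatorname{sign}(w_k-x_k)\ge0.$$

By Lemma 5 this expression tends to $\sigma(c-\gamma)$, which contradicts (5.3). □

Our last result uses the stratification argument familiar from Bolte, Daniilidis, Lewis and Shiota [2].

**Theorem 5.** *Let $F$ be semiconvex and semialgebraic on $\Omega$. Then there is a finite set $V\subset\mathbb R$ such that $F$ is max-pseudoconvex on every open convex subset of $\Omega$ on which it takes no value in $V$.*

*Proof:* The set $\Omega$ can be partitioned into finitely many semialgebraic $C^1$ manifolds on each of which $F$ is $C^1$, and each of these restrictions has finitely many critical values [8]. Let $V$ be the set of all these critical values, including the values on strata of dimension zero.

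If $F(x)\notin V$, then some vector $d$ tangent to the stratum through $x$ satisfies $F'(x;d)=-F'(x;-d)\ne0$. By quasidifferentiability, $\langle g,d\rangle$ has the same nonzero value for all $g\in\partial F(x)$. So $x$ is not a radial kink, and Theorem 4(a) applies. □

*Remark:* The function $F_1$ shows that $V$ cannot always be taken to be empty, even when $F$ has no stationary point.
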